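\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\cell}{\mathsf{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\LARGE\bf Exact minimax risk for the intensity of Cox processes\\[2mm] with a covariate of random dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
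\end{center}

\section{Introduction}

A Cox process describes events whose rate is driven by a random environment, such as insurance claims \cite{AA} or the photons emitted by a single molecule \cite{Kou}. The environment is often recorded as a co-process, and one would like to learn how the rate depends on it. If the rate may depend on the whole path, this is a regression problem in infinite dimension.

Klutchnikoff and Massiot \cite{KM} proposed an intermediate model, in which the co-process acts only through its values at random times $S_1<S_2<\cdots$. Let $\Ss$ be the $\sigma$-algebra generated by these times and $M_t<\infty$ the number of them in $[0,t]$. Given $\Ss$ and an $\RR^d$-valued co-process $Z$, the counting process $N$ is Poisson on $[0,1]$ with intensity
\begin{equation}\label{eq:model}
\lambda(t,Z)=\theta_S\big(t,\vec Z_S(t)\big),\qquad \vec Z_S(t)=(Z_{S_1},\dots,Z_{S_{M_t}})\in\RR^{dM_t}.
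\end{equation}
One observes the times and $n$ copies $(N^i,Z^i)$ of $(N,Z)$, which are independent given $\Ss$. The aim is to estimate $\lambda(t,z)$ for a fixed time $t$ and a fixed path $z$.

Theorem~1 of \cite{KM} treats a kernel estimator with bandwidths $h$ and $\eta$, when the intensity and the density of $\vec Z_S(t)$ are twice differentiable. It bounds the mean squared error given $\Ss$ by $O(h^4+\eta^4+1/(nh\eta^{dM_t}))$, and their Corollary~2 states the unconditional rate $\EE\,n^{-4/(5+dM_t)}$. The constant in the conditional bound depends on $M_t$, however. When $M_t$ is unbounded, the expectation is carried by dimensions which grow with $n$, so this dependence matters. No lower bound is given.

In this paper we determine the minimax risk in model \eqref{eq:model}, for every smoothness $s\in(0,2]$ and with no smoothness of the design density. Given $\Ss$, we prove non-asymptotic upper and lower bounds whose constants do not depend on the dimension, and which match with the exact constant as the dimension grows. For unbounded $M_t$ we deduce an asymptotic equivalent of the unconditional minimax risk. A single estimator attains this equivalent without knowing the smoothness, the radius of the class or the design, so adaptation costs nothing, even in the constant. For example, if the times are Poisson, $Z$ is Brownian and the pure second derivatives of the intensity are bounded by $2L$, the minimax risk is equivalent to
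\begin{equation}\label{eq:intro}
\big(L\,d\,t\,e^{-1-\gamma}\big)^2\;\EE\,n^{-4/(5+dM_t)},
\end{equation}
where $\gamma$ is Euler's constant. For the designs covered by the assumptions of \cite{KM}, we find that a factor $M_t^2$ must be inserted in the expectation.

Intensities with covariates have been estimated by model selection \cite{CGG,Sart}, by Bayesian methods \cite{DG} and by neural networks \cite{YT}. As far as we know, this literature does not treat the pointwise risk in a random dimension. In regression on a Poisson process covariate, Cadre and Truquet \cite{CT} found the asymptotic behaviour of the logarithm of the risk of their estimator; see also \cite{CKM}. For pointwise estimation in fixed dimension, the theory of Donoho \cite{Don} gives the minimax risk up to a factor $1.25$, and adaptation costs a logarithm \cite{Lep}. Both losses disappear here, because in high dimension the variance can be made negligible at almost no cost in bias. A similar domination of the bias underlies Korostelev's exact constant in sup-norm \cite{Kor}. Exact constants in growing dimension were obtained in \cite{LDZL} for integrated loss and classes defined by inner product kernels.

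Section~\ref{sec:results} describes the estimators and states the results, with two examples. The proofs are in Section~\ref{sec:proofs}, and they rest on four lemmas proved in Section~\ref{sec:appendix}.

\section{Estimation strategy and results}\label{sec:results}

\subsection{Estimation strategy}

Fix $t\in(0,1)$ and $z:[0,1]\to\RR^d$. We write
\[
M=M_t,\qquad D=dM,\qquad q=D+1,\qquad x=\vec z_S(t),\qquad X_i=\vec Z^i_S(t).
\]
Let $I=[S_M,S_{M+1})\cap[0,1]$, with $S_0=0$, and let $\ell$ be its length. On $I$, the process $N^i$ has intensity $u\mapsto\theta(u,X_i)$, where $\theta$ is the restriction of $\theta_S$. The target is $\theta_0=\theta(t,x)$. An upper bound $\Theta\ge1$ on $\theta$ is assumed known.

If the points $X_i-x$ were symmetric under sign changes of the coordinates, a local average would only involve second differences of $\theta$ along the axes. We create this symmetry by weighting. Let $a=(a_1,\dots,a_D)$ be a vector of mesh sizes. The \emph{rounding} of $y\in\RR^D$ is the law $P_{a,y}$ of a random vector with mean $y$ and independent coordinates, the $k$th of which takes the values $a_k\lfloor y_k/a_k\rfloor$ and $a_k\lfloor y_k/a_k\rfloor+a_k$.

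A \emph{scheme} is a triple $W=(a,h,w)$ such that $a_1,\dots,a_D,h\in\{2^{-j}:j\ge1\}$, $h\le\ell/4$, $w=(w_1,\dots,w_n)$ is a probability vector, and the measure
\[
\mu_W=\sum_{i=1}^n w_iP_{a,X_i-x}
\]
is supported in $(-1,1)^D$ and invariant under the change of sign of each coordinate. These are linear constraints on $w$. Choose an $\Ss$-measurable $\iota\in\{-1,1\}$ such that $t+\iota r\in I$ for $0\le r<\ell/2$. With $K=\frac32\1_{[0,1]}-\frac12\1_{(1,2]}$ and $K_h=h^{-1}K(\cdot/h)$, put
\[
T_W=\sum_{i=1}^n w_i\int_I K_h\big(\iota(u-t)\big)\,\dd N^i_u .
\]
The bias and the variance of $T_W$ are controlled by the observable quantities
\[
b_\sigma(W)=\max_{v\in\operatorname{supp}\mu_W}\sum_{k=1}^D|v_k|^\sigma+2\sum_{k=1}^Da_k^\sigma+2h^\sigma\quad(\sigma>0),\qquad V(W)=\frac{\Theta\norm{w}_\infty}{h}.
\]

\emph{Known smoothness.} Given $(s,L)$, let $\hat\theta$ be the projection of $T_W$ on $[0,\Theta]$, where $W$ minimizes $L^2b_s(W)^2+\frac52V(W)$. Choosing weights by minimizing a worst-case risk is a classical idea \cite{SY,Don,IW}.

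\emph{Unknown smoothness.} Let $\omega=3\log(n\Theta)$. A \emph{level} is a number $\tau=e^{-j}$ with $j\ge3q$ an integer. A scheme is \emph{admissible} at level $\tau$ if $9\omega V(W)\le\tau^2$. The function $\sigma\mapsto b_\sigma(W)$ decreases continuously from at least $2$ to $0$, so it equals $\tau$ at a unique point $\sigma(W,\tau)$. At each level which has admissible schemes, let $W_\tau$ be the one with the smallest $\sigma(W,\tau)$, and put
\[
J_\tau=[T_{W_\tau}-2\tau,\;T_{W_\tau}+2\tau].
\]
Start from the centre of the shortest of these intervals. Project it successively on the other $J_\tau$, in increasing order of $\tau$, and finally on $[0,\Theta]$. The result is our second estimator $\tilde\theta$. This is a variant of Lepski's method \cite{Lep} in the confidence interval form of \cite{GN}. As in \cite{LS}, the shape of the window varies with the noise level.

If no scheme is available, the estimators are set to $0$. Ties are broken by a fixed measurable rule. The minima exist almost surely when $X_1$ has a density. Indeed, for each $k$ the numbers $|X_{ik}-x_k|$ are then distinct and nonzero, so that symmetry fails for small $a_k$. Small values of $h$ are ruled out by $V(W)\ge1/(nh)$, and for given $(a,h)$ one solves finitely many linear programs.

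\subsection{Results}

Let $s\in(0,2]$. In the following assumptions, $p_-,p_+,L>0$, $\Theta\ge1$ and $R_1,\dots,R_D\in(0,1]$ are $\Ss$-measurable.
\begin{enumerate}
\item[\bf(H1)] Given $\Ss$, $X_1$ has a density $f$, and $p_-\le f\le p_+$ on the box $x+\prod_{k=1}^D[-R_k,R_k]$. (If $D=0$, then $f=1$.)
\item[\bf(H2)] On $I\times(x+[-1,1]^D)$ the function $\theta$ is continuous, takes values in $[0,\Theta]$, and satisfies
\[
|\theta(y+re)-2\theta(y)+\theta(y-re)|\le2L|r|^s
\]
for each of the $q$ coordinate vectors $e$, whenever the three points lie in this set.
\end{enumerate}
Assumption (H2) holds if $\theta$ is $s$-H\"older in each variable separately, with a suitable constant. For $s=2$ it holds if the pure second derivatives are bounded by $2L$. The assumptions (H1)--(H4) of \cite{KM}, read on a cube around $x$ (a density cannot be bounded below on all of $\RR^D$), imply ours with $s=2$ after rescaling. To see this, bound the first derivatives of $f$ and $f\theta$ by Landau's inequality and apply the quotient rule.

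For an estimator $T$, let $\MSE_\Ss(T)=\EE[(T-\theta_0)^2\mid\Ss]$ and $\MSE(T)=\EE\,\MSE_\Ss(T)$. The law of $(S,Z)$ is fixed. Suprema over $\theta$ range over all intensities satisfying (H2), and infima over $T$ range over all estimators, including those which use this law and $(s,L)$. Put $R_0=\ell$ and
\[
R_*=\min_{0\le k\le D}R_k,\qquad \Pi=\prod_{k=0}^DR_k,\qquad \Lambda=\max(L,1/L),\qquad \gamma_q=\frac{\log(3q)}{3q}.
\]
The risk is expressed through
\begin{equation}\label{eq:rho}
\eta(p)=\Big(\frac{\Theta}{npL^2}\Big)^{\frac1{q+2s}},\qquad \rho(p)=c_s\,L\,q\,\eta(p)^s,\qquad c_s=\frac1{se\,(2\Gamma(1+1/s))^s}.
\end{equation}
In particular $c_2=1/(2\pi e)$. A number $\zeta>0$ is called \emph{$A$-small} if $\max(\zeta,L\zeta^s)\le e^{-Aq}$.

\begin{theorem}\label{th:cond}
Assume {\bf(H1)} and let $\varepsilon\in(0,1)$. There are constants $A$ and $C$, depending only on $s$ and $\varepsilon$, such that the following holds almost surely for all $n\ge2$.
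\begin{enumerate}
\item[(i)] If $\eta(p_-)/R_*$ is $A$-small, then
\[
\sup_\theta\MSE_\Ss(\hat\theta)\le\big(1+\varepsilon+Cq^{-1/2}\big)\,\rho(p_-)^2 .
\]
\item[(ii)] If $\eta(p_-/\omega)/R_*$ is $A$-small, then
\[
\sup_\theta\MSE_\Ss(\tilde\theta)\le\big(1+\varepsilon+Cq^{-1/2}\big)\,\Lambda^{4\gamma_q}\,\omega^{\frac{2s}{q+2s}}\,\rho(p_-)^2 .
\]
\item[(iii)] If $\eta(p_+)/R_*$ is $A$-small, then
\[
\inf_T\sup_\theta\MSE_\Ss(T)\ge\big(1+Cq^{-1/2}\big)^{-1}\rho(p_+)^2 .
\]
\end{enumerate}
\end{theorem}

For fixed $S$ the three conditions hold when $n$ is large. With $s=2$, part (i) gives the rate $n^{-4/(5+dM)}$, which is the smallest order that the bound of \cite[Theorem~1]{KM} can have, and part (iii) shows that it is optimal. (The condition $n\eta^{dM+4}\to0$ of that theorem in fact excludes the bandwidth giving this rate.)

The next bound is less precise, but it tolerates a few very short sides $R_k$.

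\begin{proposition}\label{prop:crude}
Assume {\bf(H1)} and let $n\ge2$. There are $A$ and $C$, depending only on $s$, such that almost surely
\begin{align*}
\sup_\theta\MSE_\Ss(\hat\theta)&\le C\rho(\Pi p_-)^2&&\text{if $\eta(\Pi p_-)$ is $A$-small,}\\
\sup_\theta\MSE_\Ss(\tilde\theta)&\le C\Lambda^{4\gamma_q}\rho(\Pi p_-/\omega)^2&&\text{if $\eta(\Pi p_-/\omega)$ is $A$-small.}
\end{align*}
\end{proposition}

We turn to the unconditional minimax risk $\Rr_n=\inf_T\sup_\theta\MSE(T)$. Write
\[
\pi_m=\PP(M\ge m),\qquad q_m=dm+1,\qquad \psi_{n,m}=n^{-\frac{2s}{q_m+2s}} .
\]
\begin{enumerate}
\item[\bf(H3)] $\pi_m>0$ for all $m$, and $\pi_{m+1}/\pi_m\to0$.
\item[\bf(H4)] There are $\kappa,\beta>0$ such that $\Theta\le e^{\kappa q}$, $p_-\ge e^{-\kappa q}$ and $\Lambda\le(q+1)^\kappa$ almost surely, and for all $m$
\[
\EE\big[(p_+^{\beta/q}+R_*^{-\beta})\1_{M=m}\big]\le(q_m+1)^{\kappa}\pi_m,\qquad
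\EE\big[\Pi^{-\beta}\1_{M=m}\big]\le(q_m+1)^{\kappa q_m}\pi_m .
\]
\item[\bf(H5)] $\log\log(1/\pi_m)=o(m)$.
\end{enumerate}

\begin{theorem}\label{th:exact}
Assume {\bf(H1)}, {\bf(H3)} and {\bf(H4)}. As $n\to\infty$,
\begin{equation}\label{eq:exact}
(1-o(1))\,\EE\rho(p_+)^2\le\Rr_n\le\sup_\theta\MSE(\hat\theta)\le(1+o(1))\,\EE\rho(p_-)^2 ,
\end{equation}
and
\begin{equation}\label{eq:log}
\log\Rr_n=-\min_{m\ge0}\Big\{\log\frac1{\pi_m}+\frac{2s\log n}{dm+1+2s}\Big\}+O(\log\log n).
\end{equation}
Under {\bf(H5)}, the upper bound in \eqref{eq:exact} also holds for $\tilde\theta$. If moreover $\log(p_+/p_-)\le\epsilon_Mq$ for a deterministic sequence $\epsilon_m\to0$, then
\[
\sup_\theta\MSE(\tilde\theta)\sim\Rr_n\sim c_s^2\;\EE\bigg[L^2(dM+1)^2\Big(\frac{\Theta}{np_+L^2}\Big)^{\frac{2s}{dM+1+2s}}\bigg].
\]
\end{theorem}

\emph{Remarks.} The estimator $\tilde\theta$ does not depend on $s$, $L$, $p_\pm$, the $R_k$ or the law of the times. We do not treat $s>2$, and for bounded $M$ our bounds match only up to a constant factor. The estimators are designed to reach the theoretical limit, and we make no claim about their computational cost.

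The proof shows that each fixed value of $M$ contributes a vanishing share of $\EE\rho(p_\pm)^2$. In the examples we may therefore replace $\EE[\rho(p_\pm)^2\mid M=m]/\psi_{n,m}$, which does not depend on $n$, by an equivalent as $m\to\infty$.

\begin{example}[Renewal times]\label{ex:renewal}
Let the gaps $S_j-S_{j-1}$ be i.i.d.\ with distribution function $F$, where $0<F(r)\le Cr^{\nu}$ for some $\nu>0$ and all $r>0$. If $S_m\le t$, at least half of the first $m$ gaps are at most $2t/m$. Exchangeability then gives the second inequality in
\begin{equation}\label{eq:renewal}
F(t/m)^m\le\pi_m\le2F(2t/m)\,\pi_{m-1},
\end{equation}
so (H3) holds. Since $\ell\ge\min(S_{M+1}-S_M,1-t)$ and $S_{m+1}-S_m$ is independent of $S_m$, we have $\EE[\ell^{-\beta}\1_{M=m}]\le C\pi_m$ for $\beta<\nu$. As in \cite{KM}, take $p_-=F_0^M$, $p_+=F_\infty^M$ and $\Theta=\Theta_0^M$, and let $L$ and the sides $R_k=R$, $k\ge1$, be constant. Then (H4) holds, and
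\[
\Big(\frac{\Theta_0}{F_\infty}\Big)^{2s/d}-o(1)\le\frac{\Rr_n}{(c_sLd)^2\,\EE[M^2\psi_{n,M}]}\le\Big(\frac{\Theta_0}{F_0}\Big)^{2s/d}+o(1).
\]
For $s=2$ it follows that $\Rr_n/\EE\,n^{-4/(5+dM)}\to\infty$. Hence no estimator attains the rate of \cite[Corollary~2]{KM} uniformly over the class (H2).

Suppose that $\log F(r)\sim\alpha\log r$ as $r\to0$; Poisson times have $\alpha=1$. Then \eqref{eq:renewal} gives $\log(1/\pi_m)\sim\alpha m\log m$, and \eqref{eq:log} yields
\[
\log\Rr_n\sim-\sqrt{(4\alpha s/d)\,\log n\,\log\log n}.
\]
Suppose instead that $\log F(r)\sim-(r_0/r)^\alpha$. By Jensen's inequality, $S_m\le t$ implies $\sum_{j\le m}(r_0/(S_j-S_{j-1}))^\alpha\ge(r_0/t)^\alpha m^{1+\alpha}$. The summands have exponential moments of every order less than $1$. Chernoff's bound and \eqref{eq:renewal} thus give $\log(1/\pi_m)\sim(r_0/t)^\alpha m^{1+\alpha}$, whence
\[
\log\Rr_n\sim-(2+\alpha)\Big(\frac{r_0}t\Big)^{\frac\alpha{2+\alpha}}\Big(\frac{2s\log n}{(1+\alpha)d}\Big)^{\frac{1+\alpha}{2+\alpha}} .
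\]
Assumption (H5) holds in both cases. The second case corrects Example~2 of \cite{KM}, where a polynomial rate is stated. No such rate is possible for unbounded $M$, because $\EE\psi_{n,M}\ge\pi_m\psi_{n,m}$ for every $m$.
\end{example}

\begin{example}[Brownian co-process]\label{ex:brownian}
Let the times form a homogeneous Poisson process and let $Z$ be an independent standard Brownian motion in $\RR^d$. Suppose that $z_0=0$, that $z$ is absolutely continuous with $\int_0^1|z'|^2<\infty$, and that $L$ and $\Theta$ are constant. Put $\Delta_j=S_j-S_{j-1}$ for $j\le M$ and $\Delta_{M+1}=t-S_M\le\ell$. With $y_0=0$,
\[
f(y)=p_+\exp\Big(-\sum_{j\le M}\frac{|y_j-y_{j-1}|^2}{2\Delta_j}\Big),\qquad p_+=\prod_{j\le M}(2\pi\Delta_j)^{-d/2}.
\]
Give the $d$ coordinates of $y_j$ the half-side $(\min(\Delta_j,\Delta_{j+1})/M)^{1/2}$. On this box the sum in the exponent is at most $C_z=\int_0^1|z'|^2+4d$, so (H1) holds with $p_-=e^{-C_z}p_+\ge e^{-C_z}(2\pi)^{-D/2}$. For $\beta=1/(2d+2)$ we have
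\[
p_+^{\beta/q}+R_*^{-\beta}\le(M+2)\sum_{j\le M+1}\Delta_j^{-1/2},\qquad \Pi^{-\beta}\le(M+1)^{M}\prod_{j\le M+1}\Delta_j^{-1/2}.
\]
Given $M=m$, the $\Delta_j/t$ are uniform spacings, and for $\alpha_j>-1$
\[
\EE\Big[\prod_{j\le m+1}(\Delta_j/t)^{\alpha_j}\,\Big|\,M=m\Big]=\frac{m!\,\prod_j\Gamma(1+\alpha_j)}{\Gamma(m+1+\sum_j\alpha_j)} .
\]
This gives (H4). Taking $\alpha_j=ds/(q_m+2s)$ for $j\le m$ and $\alpha_{m+1}=0$, it also gives $\EE[p_+^{-2s/(q+2s)}\mid M=m]\sim(2\pi te^{-\gamma}/m)^s$. By Theorem~\ref{th:exact},
\[
\sup_\theta\MSE(\tilde\theta)\sim\Rr_n\sim(c_sLd)^2\,(2\pi te^{-\gamma})^s\;\EE\Big[M^{2-s}\,n^{-\frac{2s}{dM+1+2s}}\Big].
\]
For $s=2$ this is \eqref{eq:intro}. Brownian co-processes are used in the simulations of \cite{KM}. With Poisson times they violate the bound $f\le F_\infty^M$ assumed there.
\end{example}

\section{Proofs}\label{sec:proofs}

We write $\PP_\Ss$ for probability given $\Ss$, and $\tilde\PP$, $\tilde\EE$ for probability and expectation given $\Ss$ and the co-processes. The value of $C$ may vary between occurrences.

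\subsection{Proof of Theorem~\ref{th:cond} and Proposition~\ref{prop:crude}}

Here constants depend only on $s$ and $\varepsilon$, and $A$ is taken large enough. For the proposition we fix $\varepsilon=1/2$.

\emph{A good scheme.} Let $\xi=1$ when we study $\hat\theta$ and $\xi=\omega$ when we study $\tilde\theta$. Put $\eta=\eta(p_-/\xi)$ for the theorem and $\eta=\eta(\Pi p_-/\xi)$ for the proposition, and let $\delta=L\eta^s\le e^{-Aq}$. We claim that there is an event $\Omega$, determined by $\Ss$ and the $X_i$, with $\Theta^2\PP_\Ss(\Omega^c)\le\delta^2$, on which some scheme $W$ satisfies
\begin{equation}\label{eq:good}
Lb_s(W)\le B,\qquad \xi V(W)\le Cq^{1/2}\delta^2 .
\end{equation}
Here $B=((1+\varepsilon)c_sq+2)\delta$ for the theorem and $B=3q\delta$ for the proposition.

For the theorem, $\delta^2=\Theta\xi/(np_-\eta^q)$. Consider the ball $\{y\in\RR^D:\sum_k|y_k|^s\le c_sD\eta^s\}$. By Dirichlet's formula and Stirling's formula, its volume is
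\begin{equation}\label{eq:volume}
\eta^D\,\frac{(D/(se))^{D/s}}{\Gamma(1+D/s)}\in\big[C^{-1}q^{-1/2}\eta^D,\ \eta^D\big].
\end{equation}
Take a dyadic $h\in(\eta/2,\eta]$ and a common dyadic mesh $a\in(\alpha\eta/2,\alpha\eta]$. Let $\Cc$ be the set of grid cells whose closure meets the ball. We use Minkowski's inequality if $s\ge1$ and subadditivity if $s<1$. For $\alpha=\alpha(s,\varepsilon)$ small enough, they show that every point $v$ of these closed cells satisfies
\[
\sum_k|v_k|^s+2Da^s\le(1+\varepsilon)c_sD\eta^s .
\]
Hence $|\Cc|\le C^D$, by \eqref{eq:volume} and scaling. Since $\eta/R_*\le e^{-Aq}$, the cells lie in $(-R_*,R_*)^D$ and $h\le\ell/4$. Lemma~\ref{lem:weights} provides a scheme with $Lb_s(W)\le B$ and $\norm w_\infty\le Cq^{1/2}/(np_-\eta^D)$, which is \eqref{eq:good}.

For the proposition, $\delta^2=\Theta\xi/(np_-\Pi\eta^q)$. Take dyadic $a_k\in(\eta R_k/2,\eta R_k]$ and $h\in(\eta\ell/2,\eta\ell]$, and let $\Cc$ consist of the $2^D$ cells which have the origin as a vertex. Lemma~\ref{lem:weights} provides a scheme with $b_s(W)\le3q\eta^s$ and $V(W)\le3\delta^2/\xi$, so \eqref{eq:good} holds again.

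It remains to bound the probability that the construction fails. Put $y=\Theta/\delta\ge e^{Aq}$. In both cases $np_-\prod_ka_k\ge C^{-q}\Theta/\delta^2\ge C^{-q}y$. Lemma~\ref{lem:weights} gives
\[
\PP_\Ss(\Omega^c)\le C^q\exp(-C^{-q}y)\le y^{1/2}\exp(-y^{1/2})\le y^{-2},
\]
and the claim is proved. We also note that $p_-\prod_{k\ge1}R_k\le1$, so that $\delta^2\ge1/n$ in both cases.

\emph{Risk of $\hat\theta$.} The error never exceeds $\Theta$. By Lemma~\ref{lem:linear}, the definition of $\hat\theta$ and \eqref{eq:good},
\[
\MSE_\Ss(\hat\theta)\le B^2+Cq^{1/2}\delta^2+\delta^2 .
\]
Dividing by $(c_sq\delta)^2$ and renaming $\varepsilon$ gives (i) and the first bound of the proposition.

\emph{Risk of $\tilde\theta$.} By \eqref{eq:good}, on $\Omega$ the scheme $W$ is admissible at a level $\tau_*$ with $\delta\le\tau_*\le Cq^{1/4}\delta$. Such a level exists because $\delta\le e^{-Aq}$. Then $b_s(W)/\tau_*\le Cq/L$. By Lemma~\ref{lem:selection}, outside an event of $\tilde\PP$-probability at most $1/(n\Theta^2)$,
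\[
|\tilde\theta-\theta_0|\le B\,(Cq\Lambda^2)^{\gamma_q}+Cq^{1/4}\delta\le\Lambda^{2\gamma_q}\big(B+Cq^{1/2}\delta\big),
\]
where we used $(Cq)^{\gamma_q}\le1+Cq^{-1/2}$ and $B\le Cq\delta$. The two exceptional events add at most $\delta^2+1/n\le2\delta^2$ to the risk. Since $\rho(p/\omega)^2=\omega^{2s/(q+2s)}\rho(p)^2$, we obtain (ii) and the second bound of the proposition.

\emph{Lower bound.} Let $\eta=\eta(p_+)$ and $C_0=\max(1,16e^2c_s^2)$. Put $\zeta=\eta\,(C_0q^4)^{-1/(q+2s)}$ and $r=c_s^{1/s}\zeta$. With the function $\Psi$ of Lemma~\ref{lem:bump}, define
\[
g(u,y)=Lr^s\,\Psi\big((u-t,y-x)/r\big),\qquad \theta_\pm=\Theta/2\pm g\quad\text{on }I\times\RR^D .
\]
Outside $I$ both intensities are set to $\Theta/2$. We have $0\le g\le c_sLq\zeta^s$, and $\{g>0\}$ has volume at most $e^2\zeta^q$. As $\eta/R_*$ is $A$-small, $g\le\Theta/4$ and $g(u,\cdot)$ vanishes outside the box of (H1). In particular $\theta_\pm$ satisfy (H2).

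Let $P_\pm$ be the corresponding laws of the data given $\Ss$. The co-processes have the same law under both. The Kullback--Leibler divergence between Poisson processes of intensities $\lambda_1$ and $\lambda_2$ is at most $\int(\lambda_1-\lambda_2)^2/\lambda_2$. Therefore
\[
\mathrm{KL}(P_+,P_-)\le\frac{16np_+}{\Theta}\int g^2\le16e^2c_s^2q^2(\zeta/\eta)^{q+2s}\le q^{-2}.
\]
By Pinsker's inequality, $\int\min(\dd P_+,\dd P_-)\ge1-1/(\sqrt2q)$. For every real $T$, the mean of the two numbers $(T-\theta_\pm(t,x))^2$ is at least $g(t,x)^2$. Hence, for every estimator $T$,
\begin{align}
\frac12\sum_\pm\int\big(T-\theta_\pm(t,x)\big)^2\dd P_\pm&\ge\Big(1-\frac1{\sqrt2q}\Big)\Big(\frac{\Psi(0)}q\Big)^2(C_0q^4)^{-\frac{2s}{q+2s}}\rho(p_+)^2\notag\\
&\ge\frac{\rho(p_+)^2}{1+Cq^{-1/2}} .\label{eq:twopoint}
\end{align}
This proves (iii).\qed

\subsection{Proof of Theorem~\ref{th:exact}}

Constants may now depend on the model, but not on $n$ or $m$. Write $\rho_\pm=\rho(p_\pm)$, $E_{n,m}=\EE[\rho_+^2\1_{M=m}]$ and $E_n=\EE\rho_+^2$. By (H4),
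\begin{equation}\label{eq:rhoup}
\rho_+^2\le\rho_-^2\le Cq^C\psi_{n,M} .
\end{equation}
For $m$ larger than some $m_0$, (H3) gives $\PP(M=m)\ge\pi_m/2$. By (H4) and Markov's inequality, $\PP(M=m,\,p_+^{\beta/q}>4(q+1)^\kappa)\le\pi_m/4$. Therefore
\begin{equation}\label{eq:rholow}
E_n\ge E_{n,m}\ge C^{-1}q_m^{-C}\pi_m\psi_{n,m},\qquad m\ge m_0 .
\end{equation}
In particular $E_n=n^{-o(1)}$, and $\EE[\rho_-^2\1_{M\le m}]=o(E_n)$ for each fixed $m$.

Fix $\varepsilon$, and let $A$ be large enough for both Theorem~\ref{th:cond} and Proposition~\ref{prop:crude}. Let $m^+=\lfloor c_0\sqrt{\log n}\rfloor$, where $c_0>0$ is chosen in Step~2. For a large integer $k$, let $m^-=\lceil k\log\log n\rceil$ when we study $\tilde\theta$, and $m^-=k$ otherwise. We write $\epsilon(k)$ for quantities which do not depend on $n$ and tend to $0$ as $k\to\infty$. Let $Y$ be the sum of $\rho_-^2$ and of the maximal conditional risk of the estimator under study. Thus $Y\le\Theta^2+\rho_-^2\le Ce^{Cq}$. We first show that four events contribute little to $\EE Y$.

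\emph{Step 1: $M>m^+$.} Let $m'=\lfloor m^+/2\rfloor$. By \eqref{eq:rholow}, $E_n\ge\pi_{m'}e^{-C'm^+}$, where $C'$ depends on $c_0$. By (H3), for any $b>0$ and $n$ large enough, $\pi_m\le\pi_{m'}e^{-bm}$ for all $m>m^+$. Taking $b$ large gives
\begin{equation}\label{eq:step1}
\EE[Y\1_{M>m^+}]\le C\sum_{m>m^+}e^{Cm}\pi_m=o(E_n).
\end{equation}

\emph{Step 2: $M\le m^+$ and $\Pi<n^{-1/2}$.} By (H4) and Markov's inequality, this event contributes at most $n^{-\beta/2}\exp(O(m^+\log m^+))=n^{-\beta/2+o(1)}=o(E_n)$.

Let $G=\{M\le m^+,\ \Pi\ge n^{-1/2}\}$. On $G$ we have $\omega\le C\log n$ and, for large $n$,
\begin{equation}\label{eq:etasmall}
\eta(\Pi p_-/\omega)\le Cn^{-\frac1{3(q+2s)}},\qquad \log n\ge\Big(\frac q{2dc_0}\Big)^2 .
\end{equation}
We can thus fix $c_0$ so small that $e^q\eta(\Pi p_-/\omega)$ is $A$-small on $G$ for large $n$. The function $\eta(\cdot)$ is decreasing. Hence Proposition~\ref{prop:crude} applies on $G$, and all parts of Theorem~\ref{th:cond} apply on $G\cap\{R_*\ge e^{-q}\}$. By (H4), the factor $\Lambda^{4\gamma_q}$ is bounded, and it is at most $1+\epsilon(k)$ if $M>m^-$. In the case of $\tilde\theta$, we also have $\omega^{2s/(q+2s)}\le1+\epsilon(k)$ on $G\cap\{M>m^-\}$.

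\emph{Step 3: $G\cap\{M\le m^-\}$.} By Proposition~\ref{prop:crude} and \eqref{eq:etasmall}, on this event $Y\le n^{-c/m^-}$ for large $n$, where $c>0$ is a constant. Apply \eqref{eq:rholow} with $m=jm^-$, for a fixed integer $j\ge6s/c$. Then $\psi_{n,m}\ge n^{-c/(3m^-)}$. Moreover $q_m^{-C}\pi_m\ge n^{-c/(3m^-)}$ for large $n$. This is clear if $m^-=k$, and otherwise it follows from (H5), which gives $\log(1/\pi_m)=(\log n)^{o(1)}$. The contribution of this event is therefore $o(E_n)$.

\emph{Step 4: $G\cap\{M>m^-,\ R_*<e^{-q}\}$.} Here Proposition~\ref{prop:crude} and \eqref{eq:rhoup} give $Y\le Cq^C\psi_{n,M}\Pi^{-2s/(q+2s)}$. For large $k$ and $m>m^-$ we have $4s/(q_m+2s)\le\beta$. H\"older's and Markov's inequalities, with (H4), then give
\[
\EE\big[\Pi^{-\frac{4s}{q+2s}}\1_{M=m}\big]\le Cq_m^C\pi_m,\qquad \PP(M=m,\,R_*<e^{-q})\le Cq_m^Ce^{-\beta q_m}\pi_m .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:rholow}, the contribution is at most
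\[
\sum_{m>m^-}Cq_m^Ce^{-\beta q_m/2}\pi_m\psi_{n,m}\le\epsilon(k)\sum_{m>m^-}E_{n,m}\le\epsilon(k)E_n .
\]

\emph{Conclusion.} What remains is the event $H=G\cap\{M>m^-,\ R_*\ge e^{-q}\}$, and we have shown that
\begin{equation}\label{eq:offH}
\EE[Y\1_{H^c}]\le(\epsilon(k)+o(1))E_n .
\end{equation}
On $H$, Theorem~\ref{th:cond} bounds the conditional risk by $(1+\varepsilon+\epsilon(k))\rho_-^2$. We integrate, use \eqref{eq:offH} and $E_n\le\EE\rho_-^2$, and let $n\to\infty$, $k\to\infty$ and $\varepsilon\to0$ in turn. This gives the upper bounds for $\hat\theta$ and $\tilde\theta$.

For the lower bound, take $m^-=k$. Consider the two intensities which equal $\theta_\pm$ on $H$ and $\Theta/2$ on $H^c$. They depend measurably on $S$, and the law of $S$ is the same under both. Integrating \eqref{eq:twopoint} and using \eqref{eq:offH}, we get
\[
\Rr_n\ge(1-\epsilon(k))\,\EE[\rho_+^2\1_H]\ge(1-\epsilon(k)-o(1))E_n .
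\]
This proves \eqref{eq:exact}. If $\log(p_+/p_-)\le\epsilon_Mq$, then $\rho_-^2\le e^{2s\epsilon_M}\rho_+^2$. As bounded values of $M$ are negligible, $\EE\rho_-^2\sim E_n$, which gives the last assertion of the theorem.

Finally, let $U_n=\max_m\pi_m\psi_{n,m}$, attained at $m_n$. Then $-\log U_n$ is the minimum in \eqref{eq:log}. Since $U_n=n^{-o(1)}$, we have $m_n\to\infty$ and, by (H3), $m_n\le\log n$ for large $n$. So \eqref{eq:rholow} gives $E_n\ge(\log n)^{-C}U_n$. Conversely, \eqref{eq:rhoup} and \eqref{eq:step1} give $\EE\rho_-^2\le(\log n)^CU_n$. This proves \eqref{eq:log}.\qed

\section{Appendix}\label{sec:appendix}

\begin{lemma}\label{lem:linear}
Under {\bf(H2)}, every scheme $W$ determined by $\Ss$ and the $X_i$ satisfies
\[
|\tilde\EE T_W-\theta_0|\le Lb_s(W),\qquad \tilde\EE(T_W-\tilde\EE T_W)^2\le\tfrac52V(W).
\]
If $W$ is admissible at level $\tau$, then $\tilde\PP(|T_W-\tilde\EE T_W|>\tau)\le2e^{-\omega}$.
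\end{lemma}

\begin{proof}
The bias has three parts. First, if $w_i>0$ then $X_i\in x+[-1,1]^D$, and
\[
\int_IK_h(\iota(u-t))\,\theta(u,X_i)\,\dd u=\frac1h\int_0^h\big[2\theta(t+\iota r,X_i)-\theta(t+2\iota r,X_i)\big]\dd r .
\]
By (H2), this is within $2Lh^s$ of $\theta(t,X_i)$.

Second, let $g$ be continuous on $[0,a]$ with second differences bounded by $2L|r|^s$, and let $e$ be the difference between $g$ and its linear interpolant. Suppose that $|e|$ is maximal at $y$, and put $r=\min(y,a-y)$. One of the points $y\pm r$ is a zero of $e$, so $2\norm e_\infty\le\norm e_\infty+2Lr^s$. Thus $\norm e_\infty\le2La^s$. Rounding the coordinates one at a time, we obtain
\[
\Big|\sum_iw_i\theta(t,X_i)-\int\theta(t,x+v)\,\mu_W(\dd v)\Big|\le2L\sum_ka_k^s .
\]

Third, replace the coordinates of $v$ by $0$ one at a time in the last integral. As $\mu_W$ is invariant under each sign change, step $k$ changes the integral by half the integral of a second difference with increment $v_k$. This is at most $L\int|v_k|^s\dd\mu_W$ in absolute value. Adding the three parts gives the bias bound.

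Under $\tilde\PP$, $T_W$ is the integral of a function $F$ against a Poisson process on $\{1,\dots,n\}\times I$. Let $\nu$ be its mean measure. We have $\int K^2=5/2$, $\sum_iw_i^2\le\norm w_\infty$ and $\Theta\ge1$. Hence the variance $\int F^2\dd\nu$ is at most $\frac52V(W)$, and $\norm F_\infty\le\frac32V(W)$. Bernstein's inequality for Poisson integrals \cite{RB} states that the centred integral exceeds $(2\omega\int F^2\dd\nu)^{1/2}+\omega\norm F_\infty/3$ in absolute value with probability at most $2e^{-\omega}$. This threshold is at most $\tau$ when $9\omega V(W)\le\tau^2\le1$.
\end{proof}

In the next lemma the unknown density serves only to show that good weights exist. Inverse probability weights play a similar role in \cite{HW}.

\begin{lemma}\label{lem:weights}
Assume {\bf(H1)}. Let $\Cc$ be an $\Ss$-measurable finite set of cells of the grid of mesh $a$, contained in $\prod_k[-R_k,R_k]$ and invariant under sign changes up to boundaries. Put $|a|=\prod_ka_k$. With $\PP_\Ss$-probability at least
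\[
1-2\cdot4^D|\Cc|\exp\Big(-\frac{np_-|a|}{27\cdot48^D}\Big),
\]
there is a probability vector $w$ with $\norm w_\infty\le3/(2np_-|\Cc||a|)$ such that $\sum_iw_iP_{a,X_i-x}$ is the law of a uniformly chosen vertex of a uniformly chosen cell of $\Cc$. This law is invariant under sign changes.
\end{lemma}

\begin{proof}
Fix a half-open cell $\cell\in\Cc$, and let $y'\in[-1,1]^D$ be the affine coordinates of $y\in\cell$. For $J\subset\{1,\dots,D\}$ put $\varphi_J(y)=\prod_{k\in J}\sqrt3\,y'_k$. These $2^D$ functions are orthonormal for the uniform law on $\cell$, and they span the functions which are affine in each coordinate. We have $|\varphi_J\varphi_{J'}|\le3^D$, and the vector $\varphi=(\varphi_J)$ has Euclidean norm at most $2^D$. Define
\[
\varpi_i=\frac{\1_\cell(X_i-x)}{n|a|f(X_i)},\qquad \mathbf G=\sum_{i=1}^n\varpi_i\,\varphi(X_i-x)\varphi(X_i-x)^\top .
\]
Given $\Ss$, the matrix $\mathbf G$ has mean $\mathrm{Id}$. Each of its entries is an average of $n$ i.i.d.\ variables whose absolute value and second moment are at most $3^D/(p_-|a|)$. By Bernstein's inequality, an entry deviates from its mean by more than $4^{-D}/3$ with probability at most $2\exp(-np_-|a|/(27\cdot48^D))$.

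If no entry does so, then $\norm{\mathbf G-\mathrm{Id}}\le2^{-D}/3$ in operator norm. Let $e_\emptyset$ be the basis vector indexed by $J=\emptyset$. Then $\mathbf G^{-1}e_\emptyset$ is within $2^{-D}/2$ of $e_\emptyset$. So the weights $w_i^\cell=\varpi_i\langle\mathbf G^{-1}e_\emptyset,\varphi(X_i-x)\rangle$ lie in $[\varpi_i/2,3\varpi_i/2]$, and they satisfy $\sum_iw_i^\cell\varphi(X_i-x)=e_\emptyset$. This means that they integrate every function which is affine in each coordinate exactly as the uniform law on $\cell$ does. For each vertex $v$ of $\cell$, the function $y\mapsto P_{a,y}(\{v\})$ is of this kind, and its mean over $\cell$ is $2^{-D}$. Take $w=|\Cc|^{-1}\sum_\cell w^\cell$, and apply a union bound over entries and cells.
\end{proof}

\begin{lemma}\label{lem:selection}
Assume {\bf(H2)}. Suppose that a scheme $W$ is admissible at level $\tau_*$, and put $b=b_s(W)$. With $\tilde\PP$-probability at least $1-1/(n\Theta^2)$,
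\[
|\tilde\theta-\theta_0|\le B_*+4\tau_*,\qquad\text{where } B_*=Lb\,\max(1,L^2,b/\tau_*)^{\gamma_q}.
\]
\end{lemma}

\begin{proof}
For any scheme, $b_\sigma$ is a maximum of sums of at most $3q$ $\sigma$th powers. The comparison of $\ell^p$ norms therefore gives
\begin{equation}\label{eq:norms}
b_{\sigma'}^{1/\sigma'}\le b_\sigma^{1/\sigma}\le(3q)^{1/\sigma-1/\sigma'}\,b_{\sigma'}^{1/\sigma'}\qquad\text{for }\sigma\le\sigma' .
\end{equation}
Let $\tau\ge\tau_*$ be a level and $\sigma=\sigma(W,\tau)$. Since $W$ is admissible at level $\tau$, we have $b_\sigma(W_\tau)\le\tau=b_\sigma(W)$. Recall that $\log(1/\tau)\ge3q$.

If $\sigma\le s$, then \eqref{eq:norms} gives $b_s(W_\tau)\le\tau^{s/\sigma}\le(3q)^{s/\sigma-1}b$. It also gives $b\le\tau^{s/\sigma}$, whence $s/\sigma-1\le\log(\tau/b)/(3q)$. If $\sigma>s$, it gives $b_s(W_\tau)\le(3q)^{1-s/\sigma}\tau^{s/\sigma}$ and $\tau^{s/\sigma}\le b$, whence $1-s/\sigma\le\log(b/\tau)/(3q)$. In both cases
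\[
b_s(W_\tau)\le b\,\max(\tau/b,\,b/\tau)^{\gamma_q}.
\]
If $\tau/b\le\max(1,L^2)$, it follows that $Lb_s(W_\tau)\le B_*$. Otherwise $L\le(\tau/b)^{1/2}$, and $\gamma_q\le1/2$ gives $Lb_s(W_\tau)\le\tau$. By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:biaslevel}
|\tilde\EE T_{W_\tau}-\theta_0|\le B_*+\tau\qquad\text{for all levels }\tau\ge\tau_* .
\end{equation}

As $V\ge1/n$, at most $\frac12\log n$ levels have an admissible scheme. By Lemma~\ref{lem:linear}, $|T_{W_\tau}-\tilde\EE T_{W_\tau}|\le\tau$ for all of them, outside an event of probability at most $(n\Theta)^{-3}\log n\le1/(n\Theta^2)$. We work outside this event.

Let $J=[\theta_0-B_*-4\tau_*,\,\theta_0+B_*+4\tau_*]$. By \eqref{eq:biaslevel}, $J_{\tau_*}\subset J$, so the current point lies in $J$ once the level $\tau_*$ has been treated. For $\tau>\tau_*$, the interval $J_\tau$ contains all points within $\tau$ of $\tilde\EE T_{W_\tau}$, so it meets $J$ by \eqref{eq:biaslevel}. The interval $[0,\Theta]$ also meets $J$. The projection of a point of $J$ on an interval which meets $J$ stays in $J$. Hence $\tilde\theta\in J$.
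\end{proof}

\begin{lemma}\label{lem:bump}
For every $q\ge1$ and $s\in(0,2]$ there is a continuous $\Psi:\RR^q\to[0,q]$ with the following properties. Its second differences with increment $r$ along any axis are at most $2|r|^s$ in absolute value. The set $\{\Psi>0\}$ has volume at most $e^2c_s^{-q/s}$ and is contained in $\{\norm y_\infty\le q^{\max(1,1/s)}\}$. Finally,
\[
\Psi(0)\ge\frac{q^2}{q+8\log(q+2)} .
\]
\end{lemma}

\begin{proof}
For any measurable $\chi\ge0$,
\begin{equation}\label{eq:chernoff}
\operatorname{vol}\Big\{y:\sum_k\chi(y_k)\le q\Big\}\le e^{q/s}\Big(\int_\RR e^{-\chi/s}\Big)^q ,
\end{equation}
and the right side equals $c_s^{-q/s}$ when $\chi(u)=|u|^s$. If $s\le1$, the function $\Psi(y)=(q-\sum_k|y_k|^s)_+$ has all the required properties, since its first differences are at most $|r|^s$.

For $s>1$ the kink at the edge of the support has to be smoothed. Define $u_0\ge1$ by $u_0^s=s\log(q+2)$. Let $\chi(u)=|u|^s$ on $[-u_0,u_0]$, extended by its tangent lines outside this interval. Then $\chi$ is Lipschitz with constant $su_0^{s-1}$, and both $\chi$ and $|\cdot|^s-\chi$ are convex. Therefore
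\[
0\le\chi(u+r)+\chi(u-r)-2\chi(u)\le|u+r|^s+|u-r|^s-2|u|^s\le2|r|^s ,
\]
where the last step uses $|u+r|^s+|u-r|^s\le2(u^2+r^2)^{s/2}$. Put $\vartheta=2u_0^s$ and
\[
\Phi(c)=\int_c^\infty\min\big(1,(q-c')_+/\vartheta\big)\,\dd c',\qquad \Psi(y)=\Phi\Big(\sum_k\chi(y_k)\Big).
\]
The function $\Phi$ is convex, and $\Phi'$ is $\vartheta^{-1}$-Lipschitz with values in $[-1,0]$. For $|e|\le su_0^{s-1}|r|$ it follows that
\[
0\le\Phi(c+e)-\Phi(c)-\Phi'(c)e\le\min\Big(\frac{e^2}{2\vartheta},|e|\Big)\le\frac{|e|^s}{(2\vartheta)^{s-1}}\le\frac{s^s}{4^{s-1}}|r|^s\le|r|^s .
\]
The last inequality holds because $s\log s\le(s-1)\log4$ on $[1,2]$, by convexity. A second difference of $\Psi$ is $\Phi'(c)$ times a second difference of $\chi$, plus two such remainders. The first term lies in $[-2|r|^s,0]$ and the sum of the remainders lies in $[0,2|r|^s]$. So the total is at most $2|r|^s$ in absolute value.

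Next, $\Psi$ vanishes when $\sum_k\chi(y_k)\ge q$. Since $\chi(u)\ge|u|$ for $|u|\ge1$, this gives the claim on the support. For the volume, note that $\int e^{-|u|^s/s}\dd u\ge1$ and
\[
\int e^{-\chi/s}\le\int e^{-|u|^s/s}\dd u+2u_0^{1-s}e^{-u_0^s/s}\le\Big(1+\frac2{q+2}\Big)\int e^{-|u|^s/s}\dd u ,
\]
and apply \eqref{eq:chernoff}. Finally, $\Psi(0)$ equals $q-\vartheta/2$ if $\vartheta\le q$ and $q^2/(2\vartheta)$ otherwise. In both cases $\Psi(0)\ge q^2/(q+2\vartheta)$, and $\vartheta\le4\log(q+2)$.
\end{proof}

\end{document}
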